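# Data driven density deconvolution with unknown noise: an oracle inequality beyond spectral cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ is to be estimated from $n$ observations of $Y=X+\varepsilon$ and $M$ observations of the noise alone. Comte and Lacour (2011) proved that a data driven estimator mimics the best spectral cut-off when $M\ge n^{1+\epsilon}$. We construct a data driven estimator which satisfies such an inequality as soon as $M\ge n$, and for every $M$, with a smaller penalty, when the noise is supersmooth. For ordinary smooth noise, the same estimator satisfies a nonlinear oracle inequality for all $n$ and $M$. This second bound improves on the cut-off oracle by a power of the sample size for spatially inhomogeneous densities. Matching lower bounds show that it gives the minimax rates over Besov classes, up to logarithmic factors. These rates contain a term depending on the product $nM$.

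**Keywords.** Adaptive estimation. Besov classes. Deconvolution. Minimax rates. Oracle inequality. Unknown noise.

## 1. Introduction

We work in the convolution model
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
where the $X_j$ have density $f\in\mathbb L^2(\mathbb R)$ and the $\varepsilon_j$ have an unknown density $f_\varepsilon$. Besides the $Y_j$, we observe a sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$ from $f_\varepsilon$. All the $X$'s and $\varepsilon$'s are independent. Write $t^*(u)=\int e^{-iux}t(x)dx$. The noise satisfies the usual condition:

**(A)** There are $s\ge0$, $b\ge 0$, $\gamma\in\mathbb R$ and $c_0,c_1>0$ such that
$$c_0\le |f_\varepsilon^*(u)|\,(1+u^2)^{\gamma/2}e^{b|u|^s}\le c_1\quad\text{for all }u,$$
with either $s=b=0$ and $\gamma>0$ (ordinary smooth noise), or $s,b>0$ (supersmooth noise).

None of these parameters is known. For integers $m\ge1$, define $f_m$ by $f_m^*=f^*\mathbb 1_{[-\pi m,\pi m]}$, and set
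$$\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{1}{|f_\varepsilon^*|^2},\qquad \Delta_f(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{|f^*|^2}{|f_\varepsilon^*|^2}.$$
Theorem 2 of Comte and Lacour (2011) provides a data driven cut-off estimator $\tilde f$ such that, under (A), for $M\ge n^{1+\epsilon}$ and $n$ large,
$$\mathbb E\|\tilde f-f\|^2\le C_1\inf_{m\le m_n}\Big\{\|f-f_m\|^2+\Big(\frac{\log\Delta(m)}{\log(m+1)}\Big)^2\frac{\Delta(m)}n\Big\}+\frac{C_2}n. \tag{2}$$
Here $m_n$ is such that $\Delta(m_n)$ has order $n$.

We first review the closest work. Neumann (1997) obtained the minimax rates over Sobolev classes, and Johannes (2009) studied more general smoothness conditions. Kappus and Mabon (2014) selected the cut-off without (A) and for small noise samples, with logarithmic factors in the penalty. Oracle inequalities in both sample sizes were proved by Johannes and Schwarz (2013) on the circle, and by Brenner Miguel et al. (2023) for multiplicative errors. The benchmark of these adaptive results is, at best, the cut-off oracle
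$$\mathcal O_{n,M}(f)=\inf_{m\ge1}\Big\{\|f-f_m\|^2+\frac{\Delta(m)}n+\frac{\Delta_f(m)}M\Big\} \tag{3}$$
or its analogue.

When the noise is known, wavelet methods do better than any cut-off for densities with jumps or peaks; see Donoho (1995) and Fan and Koo (2002). Nonlinear methods with a noisy operator have been studied in Gaussian models. Cavalier and Raimondo (2007) treat a negligible operator error. Hoffmann and Reiss (2008), Vareschi (2013) and Benhaddou (2018) allow two noise levels and obtain rates with one term for each of them.

In the present paper we replace (3) by a nonlinear benchmark, under (A) alone and for all sample sizes. For example, take an exponential density and Laplace noise. Then (3) has order $n^{-1/6}+M^{-1/4}$, whereas our estimator has risk at most
$$n^{-1/5}+M^{-1/3}+(nM)^{-1/9},$$
up to a logarithmic factor. None of these three terms can be removed over the corresponding classes of signals and errors.

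This gain in $M$ cannot be achieved using only the frequencies where $|f_\varepsilon^*|\ge M^{-1/2}$, since discarding the others already costs $M^{-1/4}$ in the example. We have to use frequencies at which the empirical characteristic function of the noise is mostly sampling error. We do so by comparing candidates through tests that involve no division by this function.

Section 2 defines the estimator. Section 3 states the oracle inequalities, the rates and the lower bounds. The proofs are in Section 4.

## 2. Estimation procedure

### 2.1. Notations

Put $\theta=f^*$, $\varphi=f_\varepsilon^*$ and $\psi=\theta\varphi$. The norms of $\mathbb L^2(\mathbb R)$, $\mathbb L^p(\mathbb R)$, $\mathbb L^2(A)$ and $\mathbb L^4(A)$ are written $\|\cdot\|$, $\|\cdot\|_p$, $\|\cdot\|_A$ and $\|\cdot\|_{4,A}$. The Lebesgue measure of $A$ is $|A|$. We use the bands
$$B_0=[-1,1],\qquad B_j=\{2^{j-1}<|u|\le 2^j\},\quad j\ge1.$$

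To avoid integer parts, the sample sizes are from now on $3n$ and $3M$, with $n,M\ge2$. This affects no order of magnitude. Set
$$n_*=n\wedge M,\qquad L=\log(nM).$$
Each sample is split into three equal parts, numbered $0,1,2$. They give empirical versions $\hat\psi_0,\hat\psi_1,\hat\psi_2$ of $\psi$ and $\hat\varphi_0,\hat\varphi_1,\hat\varphi_2$ of $\varphi$. Neumann's (1997) estimator of $\theta$ is
$$\bar\theta=a\hat\psi_1,\qquad a=\mathbb 1_{\{|\hat\varphi_1|\ge M^{-1/2}\}}/\hat\varphi_1 .$$

### 2.2. The decay of the noise

Let $\hat\jmath$ be the smallest $j\in\{1,\dots,M\}$ with $|\hat\varphi_0(2^j)|\le M^{-1/4}$, and let $\hat\jmath=M$ if there is none. Define
$$\hat\lambda_j=M^{-j/(4\hat\jmath)},\qquad \hat\omega_j=1\vee 2^j\hat\lambda_j,\qquad D_j=n_*2^{-j}\hat\omega_j,\qquad \mathcal J=\{j\ge0:D_j\ge1\}.$$
For ordinary smooth noise, $\hat\lambda_j$ extrapolates the order of $|\varphi|$ on $B_j$. It gives no information on the phase of $\varphi$.

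### 2.3. A pilot estimator by model selection

Call $B_j$ *active* if $j\in\mathcal J$ and $n\hat\lambda_j^2\ge L^3$. The pilot $\check\theta$ is zero outside the active bands. On an active band, let
$$\hat\ell=\frac{\hat\lambda_j^2}{L}\vee\Big(|\hat\varphi_0|-\frac L{\sqrt M}\Big)_+^2,\qquad \hat\nu=\frac{\sqrt M|\hat\varphi_0|+\sqrt n|\hat\psi_0|+2L}{\sqrt{nM}}.$$
Partition $B_j$ into the nonempty *cells*
$$A=\{u\in B_j:\ \ell_A\le\hat\ell(u)<2\ell_A,\ \ \nu_A/2<\hat\nu(u)\le\nu_A\},$$
where $\ell_A$ and $\nu_A$ are integer powers of $2$. Each band has $O(L^2)$ cells.

Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc. The *candidates* on a cell $A\subset B_j$ are
$$h(u)=\Pi\Big(\sum_{l=1}^k y_le^{-iux_l}\Big),\qquad 0\le k\le D_j,\quad x_l,y_l\in e^{-L^2}\mathbb Z\cap[-e^{L^2},e^{L^2}].$$
We write $k(h)$ for the number of terms, so that $k(0)=0$. For two candidates $h,h'$, define the functions
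$$\alpha=\frac{\kappa^2+|h'|^2}{2\kappa^2+|h|^2+|h'|^2},\qquad \alpha'=1-\alpha,\qquad\text{where }\kappa=\sqrt{M/n},$$
and
$$Q(h)=\operatorname{Re}\big[(\hat\psi_1-h\hat\varphi_1)\overline{(\hat\psi_2-h\hat\varphi_2)}\big].$$
The test statistic and the penalty are
$$T_A(h,h')=\int_A\Big[\alpha Q(h)-\alpha'Q(h')-\frac{\ell_A}4(\alpha-\alpha')|h-h'|^2\Big],\qquad \operatorname{pen}_A(h)=k(h)\frac{L^5\hat\omega_j\nu_A^2}{\ell_A}.$$
Note that $T_A(h,h')=-T_A(h',h)$. On $A$, the pilot $\check\theta$ is a candidate minimizing
$$\operatorname{crit}(h)=\max_{h'}\{T_A(h,h')-\operatorname{pen}_A(h')\}+\operatorname{pen}_A(h). \tag{4}$$

The weights $\alpha,\alpha'$ are a normalized form of those of orthogonal regression (see Fuller, 1987). Selection through pairwise tests as in (4) follows Birgé (2006) and Baraud and Birgé (2018).

### 2.4. Definition of the adaptive estimator

Let $P_{I,r}$ be the projection, in $\mathbb L^2(I)$, onto the closed ball with centre $\bar\theta$ and radius $r$.

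- If $\hat\jmath\ge\sqrt{\log M}$, set $\hat\theta=P_{B_j,r_j}\check\theta$ on each $B_j$ with $j\in\mathcal J$, where
$$r_j=\frac{4|B_j|^{1/4}\|a\|_{4,B_j}}{\sqrt n}+\frac{(j+1)^2}{\sqrt M\,\hat\lambda_j^2}\Big(\|\hat\psi_1\|_{B_j}+4\sqrt{|B_j|/n}\Big).$$
- If $\hat\jmath<\sqrt{\log M}$, use block soft thresholding. For $l\ge0$, set $\hat\theta=P_{I_l,r'_l}0$ on $I_l$, where
$$I_l=\Big\{|u|\le M:\ 2^l\le 1+\int_{-|u|}^{|u|}|a|^2<2^{l+1}\Big\},\qquad r_l'=3\sqrt{(l+1)2^l/n}.$$

In both cases $\hat\theta=0$ elsewhere. Finally, $\hat f$ is the real part of the inverse Fourier transform of $\hat\theta$, projected onto $\{t:\|t\|\le n_*\}$. It depends only on the two samples.

## 3. Bound on the $\mathbb L^2$ risk

### 3.1. Oracle inequalities

For ordinary smooth noise, let $\omega_j=2^{j(1-\gamma)_+}$, which equals $1$ when $\gamma\ge1$. Define
$$V_j=\int_{B_j}\Big(\frac1{n|\varphi|^2}+\frac{|\theta|^2}{M|\varphi|^2}+\frac1{nM|\varphi|^4}\Big),\qquad K_j=\inf_g\Big\{\|\theta-g^*\|_{B_j}^2+\sqrt{\omega_jV_j}\,\|g\|_1\Big\}.$$
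The infimum is over real integrable $g$ vanishing outside $[-e^{L^2},e^{L^2}]$.

**Theorem 1.** *Assume (A). There is a constant $C$, depending only on the parameters in (A) and on an upper bound for $\|f\|$, such that the following holds for all $n,M\ge2$.*

*(a) If $s>0$, or if $M\ge n$, then*
$$\mathbb E\|\hat f-f\|^2\le C\inf_{m\ge1}\Big\{\|f-f_m\|^2+\Lambda(m)\frac{\Delta(m)}n+\frac{\Delta_f(m)}M\Big\}+\frac C{n\wedge M}, \tag{5}$$
*where $\Lambda(m)=1$ if $s=0$ and $\Lambda(m)=\log(2+\Delta(m))$ if $s>0$.*

*(b) If $s=0$, then*
$$\mathbb E\|\hat f-f\|^2\le CL^6\sum_{j\ge0}\min(V_j,K_j)+\frac C{n\wedge M}. \tag{6}$$

We add three comments.

1. Since $\Delta_f\le\Delta$, part (a) contains (2), up to the values of the constants. For supersmooth noise, the factor multiplying the variance drops from order $m^{2s}/\log^2m$ to order $m^s$, and $M$ is arbitrary.

2. Part (b) is the main contribution. Taking $g=0$ gives $K_j\le\|\theta\|_{B_j}^2$, the bias incurred by discarding the band. Distinguishing whether $M2^{-2j\gamma}\ge1$ or not, we get
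$$\min(V_j,K_j)\le C\min\Big(\|\theta\|_{B_j}^2,\int_{B_j}\frac1{n|\varphi|^2}\Big)+C\int_{B_j}|\theta|^2\Big(1\wedge\frac1{M|\varphi|^2}\Big).$$
So the sum in (6) is always $O(\mathcal O_{n,M}(f))$. It is much smaller when the high frequencies of $f$ are localized in space, because $\|g\|_1$ can then be taken small.

3. The constant $C_1$ in (2) is numerical, while ours depends on the quantities indicated. The power of $L$ has not been optimized. The minimization (4) is over a finite but very large set, and we make no claim of computational efficiency.

### 3.2. Resulting rates

Let $1\le p\le2$, and let $\delta$ satisfy $\delta':=\delta-1/p+1/2>0$. Let $\mathcal B$ be the set of densities such that
$$\|f\|_{B^\delta_{p,\infty}}\le R,\qquad \int|x|^{1/2}f(x)dx\le R,$$
where $B^\delta_{p,\infty}$ is the usual Besov space. Let $\mathcal F$ be the set of noise densities satisfying (A) with $s=0$ and given $\gamma,c_0,c_1$. Put
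$$\Psi_{n,M}=n^{-\min\left(\frac{2\delta}{2\delta+2\gamma+1},\,\frac{\delta'}{\delta'+\gamma}\right)}+M^{-\min\left(1,\,\frac{\delta}{\gamma+\delta-\delta'},\,\frac{2\delta'}{2\gamma-1}\right)}+(nM)^{-\frac{\delta'}{\delta'+2\gamma}} .$$

**Corollary 1.** *If $\gamma\ge1$, then $\displaystyle\sup_{f\in\mathcal B,\,f_\varepsilon\in\mathcal F}\mathbb E\|\hat f-f\|^2\le CL^7\Psi_{n,M}$, with $C$ independent of $n$ and $M$.*

For $p=2$, $\Psi_{n,M}$ has the order of Neumann's rate $n^{-2\delta/(2\delta+2\gamma+1)}+M^{-(1\wedge\delta/\gamma)}$. The case $p=\delta=1$ covers densities of bounded variation. Table 1 describes it for $\gamma=2$.

| | $M\le n^{1/2}$ | $n^{1/2}\le M\le n^{4/5}$ | $M\ge n^{4/5}$ |
|---|---|---|---|
| Cut-off oracle (3) | $M^{-1/4}$ | $M^{-1/4}+n^{-1/6}$ | $n^{-1/6}$ |
| $\Psi_{n,M}$ | $M^{-1/3}$ | $(nM)^{-1/9}$ | $n^{-1/5}$ |

Table 1. Worst-case orders for $p=\delta=1$ and $\gamma=2$.

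The first row is attained by the exponential density, for which $\|f-f_m\|^2$, $\Delta(m)$ and $\Delta_f(m)$ have orders $m^{-1}$, $m^5$ and $m^3$.

### 3.3. Lower bounds

**Theorem 2.** *Let $\gamma>1$, $1\le p<2$ and $\delta'>0$. If $R$, $c_1$ and $1/c_0$ are large enough, there is $c>0$ such that, for all $n,M\ge2$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal B,\,f_\varepsilon\in\mathcal F}\mathbb E\|\tilde f-f\|^2\ge c\,\Psi_{n,M}, \tag{7}$$
*where $\tilde f$ ranges over all estimators based on both samples. Moreover, for every $f_\varepsilon\in\mathcal F$,*
$$\sup_{f\in\mathcal B}\mathcal O_{n,M}(f)\ge c\big(n^{-\frac{2\delta'}{2\delta'+2\gamma+1}}+M^{-\delta'/\gamma}\big). \tag{8}$$

Thus $\hat f$ is minimax up to the factor $L^7$, without knowledge of $\delta$, $p$ or $\gamma$. If $\delta'<\gamma$, a comparison of exponents shows that $\Psi_{n,M}$ is smaller than (8) by a power of $n\wedge M$, whatever the relation between $n$ and $M$.

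The product term also changes the amount of calibration data that is needed. In Table 1, the known-noise rate $n^{-1/5}$ requires $M$ of order at least $n^{4/5}$. The term $M^{-1/3}$ alone would suggest $n^{3/5}$.

## 4. Proofs

The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to constants with the dependence allowed in the statement being proved. In Sections 4.1–4.5 we write $N=2^j$ when working on $B_j$.

### 4.1. Preliminaries

Since $\|\hat f-f\|\le n_*+\|f\|$, the upper bounds are trivial for bounded $n_*$. We therefore assume that $n_*$, and hence $L$, is large. Then $2\pi\|\hat f-f\|^2\le\|\hat\theta-\theta\|^2$, and events of probability $O(n_*^{-3})$ may be discarded.

We denote by $\vartheta$ any quantity bounded by $Ce^{-cL^2}$. Multiplication by a fixed power of $nM$ preserves this property.

Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mathbb P\big(\sqrt M|\hat\varphi_1(u)-\varphi(u)|>y\big)\le4e^{-y^2/4}, \tag{9}$$
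and likewise for the five other empirical functions. In particular, $\zeta=1\vee\sqrt M|\hat\varphi_1-\varphi|$ has Gaussian tails, uniformly in $u$. We use the following pointwise form of Neumann's lemma.

**Lemma 1.** *We have $|a|\le2\zeta/|\varphi|$ and $|a\varphi-1|\le2\zeta^2\big(1\wedge(\sqrt M|\varphi|)^{-1}\big)$.*

*Proof.* Either $a=0$, or $|a\varphi-1|=|a||\varphi-\hat\varphi_1|$ with $|a|\le\sqrt M$. So $|a\varphi-1|\le\zeta$. This gives the first claim, and the second when $\sqrt M|\varphi|\le2\zeta$. Otherwise $|\hat\varphi_1|\ge|\varphi|/2>M^{-1/2}$, and $|a\varphi-1|\le2\zeta/(\sqrt M|\varphi|)$. □

The map $P_{I,r}$ is a contraction whose range has diameter $2r$. Inserting $P_{I,r}t'$, we obtain for all $t,t'$
$$\|P_{I,r}t-t'\|_I\le\min(\|t-t'\|_I,2r)+(\|\bar\theta-t'\|_I-r)_+. \tag{10}$$

Let $\Omega_0$ be the event that $|\hat\varphi_0(2^j)-\varphi(2^j)|\le M^{-1/4}/2$ for $1\le j\le M$. By (9), $\mathbb P(\Omega_0^c)\le4Me^{-\sqrt M/16}$, so we work on $\Omega_0$.

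If $s>0$, then $\hat\jmath\lesssim\log\log M$, and the second rule of Section 2.4 applies.

If $s=0$, then $|\varphi(2^{\hat\jmath})|\le\frac32M^{-1/4}$ and $|\varphi(2^{\hat\jmath-1})|\ge\frac12M^{-1/4}$. Hence $2^{-\gamma\hat\jmath}\asymp M^{-1/4}$, and the first rule applies. Moreover, $\hat\lambda_j=2^{-j\hat\gamma}$ with $|\hat\gamma-\gamma|\lesssim1/\log M$, and $D_j=n_*2^{-j(1\wedge\hat\gamma)}$. Put $\lambda_j=2^{-j\gamma}$, so that $|\varphi|\asymp\lambda_j$ on $B_j$ and $\omega_j=1\vee N\lambda_j$. Then
$$N\le n_*^C,\quad\hat\lambda_j\asymp\lambda_j,\quad\hat\omega_j\asymp\omega_j\quad(j\in\mathcal J);\qquad n_*\lambda_j\lesssim1\quad(j\notin\mathcal J). \tag{11}$$
The last bound holds at the first index outside $\mathcal J$, which is $O(\log n_*)$, and then by monotonicity.

### 4.2. Proof of Theorem 1 for $s>0$

As in Johannes and Schwarz (2013), we condition on the noise sample and compare with $\tilde\theta=a\psi\mathbb 1_{[-M,M]}$. For $M$ large, $M|\varphi|^2\le1$ outside $[-M,M]$. Lemma 1 therefore gives, for every $m$,
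$$\mathbb E\|\tilde\theta-\theta\|^2\lesssim\int|\theta|^2\Big(1\wedge\frac1{M|\varphi|^2}\Big)\lesssim\|f-f_m\|^2+\frac{\Delta_f(m)}M. \tag{12}$$

By construction, $\|a\|_{I_l}^2\le2^l$. Conditionally on $a$, the variable $U_l=\|\bar\theta-\tilde\theta\|_{I_l}$ has mean at most $\sqrt{2^l/n}$. Changing one observation changes it by at most $2\sqrt{2^l}/n$. The bounded differences inequality yields
$$\mathbb P\big(U_l>(1+y)\sqrt{2^l/n}\big)\le e^{-y^2/2}.$$
Hence $\sum_l\mathbb E(U_l-r'_l)_+^2\lesssim n^{-1}\sum_l2^le^{-2(l+1)}\lesssim n^{-1}$.

Let $S=\int_{-\pi m}^{\pi m}|a|^2$. A block meeting $[-\pi m,\pi m]$ has $2^l\le1+S$. Therefore
$$\sum_l\min(\|\tilde\theta\|_{I_l},2r_l')^2\lesssim\frac{(1+S)\log(2+S)}n+\|f-f_m\|^2+\|\tilde\theta-\theta\|^2.$$
Lemma 1 and Minkowski's inequality give $\mathbb ES^2\lesssim\Delta(m)^2$. Since $\Delta(m)\ge1$ and $\log(2+S)\le\Lambda(m)+S/\Delta(m)$, we get
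$$\mathbb E[(1+S)\log(2+S)]\lesssim\Lambda(m)\Delta(m).$$
Now (10), with $t=0$ and $t'=\tilde\theta$, and (12) prove (5). □

### 4.3. Study of the pilot estimator

From now on $s=0$.

**Proposition 1.** *There is an event $\Omega_1\subset\Omega_0$, with $\mathbb P(\Omega_0\setminus\Omega_1)\le\vartheta$, on which, for all $j\in\mathcal J$,*
$$\|\check\theta-\theta\|_{B_j}^2\lesssim L^6K_j+\vartheta, \tag{13}$$
*and, if $M\ge n$,*
$$\|\check\theta-\theta\|_{B_j}^2\lesssim\|\theta\|_{B_j}^2+\vartheta. \tag{14}$$

*Proof.* **Step 1: exceptional frequencies.** Take $C$ as in (11). Let $Z$ be the set of $u\in[-n_*^C,n_*^C]$ at which one of the three estimates of $\psi$ has error larger than $L/\sqrt n$, or one of the three estimates of $\varphi$ has error larger than $L/\sqrt M$. By (9), Fubini's theorem and Markov's inequality, $|Z|\le e^{-L^2/8}$ outside an event of probability $\vartheta$. We discard that event.

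Let $A$ be a cell of an active band. Since $L$ is large, on $A\setminus Z$ we have
$$\ell_A\le|\varphi|^2,\qquad \frac{|\psi|}{\sqrt{n_*}}\le\frac{|\varphi|}{\sqrt n}+\frac{|\psi|}{\sqrt M}\le\hat\nu\le\frac{|\varphi|}{\sqrt n}+\frac{|\psi|}{\sqrt M}+\frac{4L}{\sqrt{nM}}. \tag{15}$$

**Step 2: the mean of the tests.** Condition on part $0$ of both samples. This fixes the cells and the candidates. Let $\bar T_A$ be the conditional mean of $T_A$, and put $d=|h-h'|\le2$.

The mean of $Q(h)$ is $|\varphi|^2|\theta-h|^2$. Since $|\theta-h|^2\ge d^2/2-|\theta-h'|^2$, the integrand of $\bar T_A(h,h')$ is at least
$$\tfrac12\alpha|\varphi|^2d^2-\tfrac14\ell_A(\alpha-\alpha')d^2-|\varphi|^2|\theta-h'|^2.$$
By (15) and $\alpha+\alpha'=1$,
$$\bar T_A(h,h')\ge\tfrac14\ell_A\|d\|_A^2-\|\varphi(\theta-h')\|_A^2-\vartheta. \tag{16}$$

**Step 3: the fluctuations of the tests.** Let $\Sigma=2\kappa^2+|h|^2+|h'|^2$, so that $\Sigma\ge2\kappa(|h|+|h'|)$. Direct calculation gives
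$$\alpha-\alpha'=\frac{|h'|^2-|h|^2}\Sigma,\qquad \alpha h-\alpha'h'=\frac{\kappa^2(h-h')+hh'\,\overline{(h'-h)}}\Sigma,$$
$$\alpha|h|^2-\alpha'|h'|^2=-\kappa^2(\alpha-\alpha').$$
The moduli of these three quantities are at most $d/\kappa$, $d$ and $\kappa d$ respectively. Write $n_\psi=n$ and $n_\varphi=M$. Expanding $Q$, we obtain
$$\alpha Q(h)-\alpha'Q(h')=\operatorname{Re}\sum_{F,G\in\{\psi,\varphi\}}w_{FG}\,\hat F_1\overline{\hat G_2},\qquad |w_{FG}|\le d\sqrt{\frac{n_Fn_G}{nM}}. \tag{17}$$

Use the decomposition
$$\hat F_1\overline{\hat G_2}-F\overline G=\overline{\hat G_2}(\hat F_1-F)+F\,\overline{(\hat G_2-G)}.$$
It writes $T_A-\bar T_A$ as a sum of eight terms $\operatorname{Re}\int_AH(\hat F-F)$, where $\hat F$ is one of the empirical functions and $H$ is independent of it. Outside $Z$, both $\sqrt{n_G}|\hat G_2|$ and $\sqrt{n_G}|G|$ are at most $\sqrt{nM}\,\hat\nu$, for $G\in\{\psi,\varphi\}$. So (17) gives, for each of the eight terms,
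$$\|H\|_A/\sqrt{n_F}\le\nu_A\|d\|_A+2|Z|^{1/2}. \tag{18}$$

Given $H$, such a term is a centred average of $n_F$ independent variables. They are bounded by $\int_A|H|\le\sqrt{2N}\|H\|_A$. As $|\psi|\le|\varphi|$, their variance is at most
$$\iint_{A^2}|H(u)||H(v)||\varphi(u-v)|\,du\,dv\le\|H\|_A^2\int_{-2N}^{2N}|\varphi|\lesssim L\omega_j\|H\|_A^2 .$$
By Bernstein's inequality, with probability at least $1-2e^{-x}$ the term has modulus at most
$$C\frac{\|H\|_A}{\sqrt{n_F}}\Big(\sqrt{L\omega_jx}+x\sqrt{N/n_*}\Big).$$

Let $k=k(h)+k(h')$. If $k=0$, then $T_A=0$. Otherwise take $x=6kL^2$. Since $k\le2D_j\lesssim n_*\omega_j/N$, the last bracket is $O(L^2\sqrt{k\omega_j})$. There are at most $(k+1)e^{5kL^2}$ pairs with a given $k$, and $O(L^3)$ cells in all. A union bound and (18) show that, outside an event of probability $\vartheta$, for all cells and all pairs,
$$|T_A-\bar T_A|\le CL^2\sqrt{k\omega_j}\,\nu_A\|d\|_A+\vartheta\le\tfrac18\ell_A\|d\|_A^2+\operatorname{pen}_A(h)+\operatorname{pen}_A(h')+\vartheta. \tag{19}$$
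The extra factor $L$ in the penalty absorbs the constants. Let $\Omega_1$ be the part of $\Omega_0$ on which the bound on $|Z|$ and (19) hold.

**Step 4: the selected candidate.** Fix a candidate $h$, and put $E=\|\varphi(\theta-h)\|_A^2+2\operatorname{pen}_A(h)$. Antisymmetry, (16) and (19) give $\operatorname{crit}(h)\le E+\vartheta$. Taking $h'=h$ in $\operatorname{crit}(\check\theta)$ gives
$$\operatorname{crit}(\check\theta)\ge\tfrac18\ell_A\|\check\theta-h\|_A^2-E-\vartheta.$$
Since $\operatorname{crit}(\check\theta)\le\operatorname{crit}(h)$ and $\ell_A\ge1/n$,
$$\|\check\theta-\theta\|_A^2\lesssim\Big(1+\frac{\lambda_j^2}{\ell_A}\Big)\|\theta-h\|_A^2+k(h)\frac{L^5\omega_j\nu_A^2}{\ell_A^2}+\vartheta. \tag{20}$$

Suppose that $M\ge n$. On an active band, $\sqrt M|\varphi|\gtrsim L^{3/2}$, so $\hat\ell\ge|\varphi|^2/4$ outside $Z$. Every cell not contained in $Z$ thus has $\ell_A\gtrsim\lambda_j^2$. The other cells contribute at most $4|Z|$ to the loss. Summing (20) with $h=0$ proves (14) on active bands. On the other bands (14) is trivial.

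For arbitrary $n$ and $M$, we have $\ell_A\gtrsim\lambda_j^2/L$. Hence
$$\|\check\theta-\theta\|_A^2\lesssim L\min_h\big\{\|\theta-h\|_A^2+k(h)t_A^2\big\}+\vartheta,\qquad t_A^2=\frac{L^6\omega_j\nu_A^2}{\lambda_j^4}. \tag{21}$$

**Step 5: approximation.** Let $g$ be as in the definition of $K_j$. We may assume $\|g\|_1\le2N\sqrt n$, since otherwise $g=0$ gives a smaller value. Put $\rho=\|g\|_1|A|^{1/2}/t_A$. We claim that
$$\min_h\big\{\|\theta-h\|_A^2+k(h)t_A^2\big\}\lesssim\|\theta-g^*\|_A^2+\rho t_A^2+\vartheta. \tag{22}$$

If $\rho<1$, take $h=0$ and use $\|g^*\|_A^2\le\rho^2t_A^2$.

If $1\le\rho\le D_j$, we use Maurey's sampling argument (Pisier, 1981) with $k=\lfloor\rho\rfloor$. Draw $x_1,\dots,x_k$ independently from the density $|g|/\|g\|_1$, and put $y_l=\|g\|_1\operatorname{sign}g(x_l)/k$. The sum $\sum_ly_le^{-iux_l}$ has mean $g^*(u)$ and variance at most $\|g\|_1^2/k$. Some realization is therefore at squared distance at most $2\rho t_A^2$ from $g^*$ in $\mathbb L^2(A)$. Rounding the $x_l$ and $y_l$ to the grid changes the sum by at most $\vartheta$ on $B_j$. Applying $\Pi$ does not increase the distance to $\theta$, since $|\theta|\le1$. This gives (22).

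If $\rho>D_j$, then (15) and $\omega_j\ge N\lambda_j$ give, for $u\in A\setminus Z$,
$$\rho t_A^2\gtrsim\frac{n_*\omega_j^2\nu_A^2}{N\lambda_j^4}\gtrsim\frac{\omega_j^2|\theta(u)|^2}{N\lambda_j^2}\ge N|\theta(u)|^2.$$
Thus $\|\theta\|_A^2\lesssim\rho t_A^2+\vartheta$, and $h=0$ gives (22).

By (15), $\sum_A|A|\nu_A^2\le4\int_{B_j}\hat\nu^2\lesssim L^2\lambda_j^4V_j$. The contribution of $Z$ is absorbed because $\lambda_j^4V_j\gtrsim1/(nM)$. The Cauchy–Schwarz inequality over the $O(L^2)$ cells then gives
$$\sum_A|A|^{1/2}t_A\lesssim L^5\sqrt{\omega_jV_j}.$$
Since $\rho t_A^2=\|g\|_1|A|^{1/2}t_A$, summing (21) and (22) over the cells proves (13) on active bands.

Finally, on any band and for any $g$,
$$\|\theta\|_{B_j}^2\le\|\theta-g^*\|_{B_j}^2+2|B_j|^{1/2}\|\theta\|_{B_j}\|g\|_1. \tag{23}$$
If $j\in\mathcal J$ and $B_j$ is not active, then $|B_j|\lesssim L^3V_j$. As $\|\theta\|_{B_j}\lesssim1$, (23) gives $\|\theta\|_{B_j}^2\lesssim L^{3/2}K_j$. This proves (13) on the remaining bands. □

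### 4.4. Proof of Theorem 1 for $s=0$

Let $W_j=n^{-1}\int_{B_j}|\varphi|^{-2}\asymp N/(n\lambda_j^2)$. Expectations below are conditional on part $0$ of the samples, on $\Omega_0$.

**Lemma 2.** *For $j\in\mathcal J$, we have $\mathbb Er_j^2\lesssim W_j+(j+1)^4(V_j-W_j)$. Moreover,*
$$\sum_{j\in\mathcal J}\mathbb E\big(\|\bar\theta-\theta\|_{B_j}-r_j\big)_+^2\lesssim1/n_*.$$

*Proof.* Lemma 1 gives $\mathbb E\|a\|_{4,B_j}^2\lesssim N^{1/2}/\lambda_j^2$. Also $\mathbb E\|\hat\psi_1\|_{B_j}^2\le\|\psi\|_{B_j}^2+|B_j|/n$. The first claim follows.

For the second, we use Talagrand's inequality in the form of Massart (2000). Let $U$ be the supremum of the absolute centred empirical means of $n$ i.i.d. variables, over a countable class of functions bounded by $w$ and with variances at most $v$. Then, for a universal $C$ and all $x>0$,
$$\mathbb P\big(U>2\mathbb EU+C\sqrt{vx/n}+Cwx/n\big)\le e^{-x}.$$

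Apply this to $U=\|\hat\psi_1-\psi\|_{4,B_j}$, using the functions $y\mapsto\operatorname{Re}\int_{B_j}t(u)e^{-iuy}du$ with $t$ in a countable dense subset of the unit ball of $\mathbb L^{4/3}(B_j)$. We can take $w=|B_j|^{1/4}$. By Young's inequality, we can take $v=\|\varphi\|_{[-2N,2N]}\lesssim N^{1/2-(\gamma\wedge1/4)}$. Since $\mathbb E|\hat\psi_1(u)-\psi(u)|^4\le4/n^2$, we have $2\mathbb EU\le3|B_j|^{1/4}/\sqrt n$. Using $N\le n^C$, we obtain
$$\mathbb P\big(U>(3+y)|B_j|^{1/4}/\sqrt n\big)\le e^{-cyN^c},\qquad y\ge1.$$
Hence $e_j=(U-4|B_j|^{1/4}/\sqrt n)_+$ satisfies $\mathbb Ee_j^2\lesssim n^{-1}N^{1/2}e^{-cN^c}$.

Write $\bar\theta-\theta=a(\hat\psi_1-\psi)+\theta(a\varphi-1)$. Hölder's inequality and Lemma 1 give
$$\|a(\hat\psi_1-\psi)\|_{B_j}\le\|a\|_{4,B_j}U,\qquad |\theta(a\varphi-1)|\le\frac{C\zeta^2|\psi|}{\sqrt M\hat\lambda_j^2},\qquad\|\psi\|_{B_j}\le\|\hat\psi_1\|_{B_j}+|B_j|^{1/4}U.$$
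Consequently,
$$\big(\|\bar\theta-\theta\|_{B_j}-r_j\big)_+\le\Big(\|a\|_{4,B_j}+\frac{(j+1)^2|B_j|^{1/4}}{\sqrt M\hat\lambda_j^2}\Big)e_j+\frac{\|(C\zeta^2-(j+1)^2)_+\|_{B_j}}{\sqrt M\hat\lambda_j^2}.$$
The variables $a$ and $e_j$ are independent. By (9), the second moment of the right-hand side is at most
$$C2^{Cj}\big(n^{-1}e^{-c2^{cj}}+M^{-1}e^{-cj^2}\big).$$
Summing over $j$ completes the proof. □

By (10) and Lemma 2,
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mathbb 1_{\Omega_1}\big]\lesssim\sum_{j\in\mathcal J}\min\Big(\mathbb E\big[\|\check\theta-\theta\|_{B_j}^2\mathbb 1_{\Omega_1}\big],\ \mathbb Er_j^2\Big)+\sum_{j\notin\mathcal J}\|\theta\|_{B_j}^2+\frac1{n_*}. \tag{24}$$

*Proof of (b).* For $j\in\mathcal J$, use (13) and $\mathbb Er_j^2\lesssim L^4V_j$. For any $j$, the first two terms of $V_j$ give $\|\theta\|_{B_j}^2\lesssim n_*\lambda_j^2V_j$. If $j\notin\mathcal J$, (11) then yields $\|\theta\|_{B_j}^2\lesssim\lambda_jV_j$, and hence $|B_j|\|\theta\|_{B_j}^2\lesssim\omega_jV_j$. Together with (23), this shows that $\|\theta\|_{B_j}^2\lesssim\min(V_j,K_j)$. Now (24) gives (6).

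*Proof of (a).* If $M\ge n$, then
$$V_j-W_j\lesssim2^{-j}W_j\big(\|\theta\|_{B_j}^2+W_j\big).$$
Since $\|\theta\|\lesssim1$, Lemma 2 gives $\mathbb Er_j^2\lesssim W_j$ whenever $W_j\le\|\theta\|_{B_j}^2$. When $W_j>\|\theta\|_{B_j}^2$, we use (14). For $j\notin\mathcal J$, (11) gives $\|\theta\|_{B_j}^2\le|B_j|\lesssim W_j$. So (24) is bounded, up to a constant, by
$$\sum_j\min(\|\theta\|_{B_j}^2,W_j)+\frac1n\lesssim\|f-f_m\|^2+\frac{\Delta(2m)}n+\frac1n$$
for every $m$. As $\Delta(2m)\lesssim\Delta(m)$, this proves (5). □

### 4.5. Proof of Corollary 1

For a function $t$, write $t_{(N)}=Nt(N\cdot)$. Fix a real even Schwartz function $\Gamma$ with $\Gamma^*=1$ on $\{2\le|u|\le9\}$ and $\Gamma^*=0$ outside $\{1\le|u|\le10\}$.

We have $V_0\lesssim1/n_*$. For $j\ge1$, let $F_j=f*\Gamma_{(N/4)}$, so that $F_j^*=\theta$ on $B_j$. The Besov condition and Nikol'skii's inequality give $\|F_j\|_p\lesssim N^{-\delta}$ and $\|F_j\|\lesssim N^{-\delta'}$. The moment condition gives $|F_j(x)|\lesssim N(1+|x|)^{-1/2}$. In particular,
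$$V_j\lesssim v_j:=\frac{N^{2\gamma+1}}n+\frac{N^{2\gamma-2\delta'}}M+\frac{N^{4\gamma+1}}{nM}.$$

Take $g=F_j\mathbb 1_{\{|F_j|>\sqrt{v_j}\}}$. Since $v_j\ge N^2/n$, it vanishes outside $[-Cn,Cn]$, so it is admissible in $K_j$. Both $\|F_j-g\|^2$ and $\sqrt{v_j}\|g\|_1$ are at most $v_j^{1-p/2}\|F_j\|_p^p$. As $\omega_j=1$, we obtain
$$\min(V_j,K_j)\lesssim\min\big(v_j,\ v_j^{1-p/2}N^{-\delta p},\ N^{-2\delta'}\big). \tag{25}$$

The right-hand side is subadditive in $v_j$. We may therefore replace $v_j$ by $N^\sigma/x$, with $(x,\sigma)$ equal in turn to
$$(n,\,2\gamma+1),\qquad(M,\,2\gamma-2\delta'),\qquad(nM,\,4\gamma+1).$$
If $\sigma\le0$, then $x=M$ and the sum over $j$ is $O(L/M)$.

If $\sigma>0$, put $N_1=x^{1/(2\delta+\sigma)}$ and $N_2=x^{1/(2\delta'+\sigma-1)}\ge N_1$. Use the first term of (25) below $N_1$ and the third above $N_2$. Between them, the second term is monotone in $N$, with end values $N_1^{-2\delta}$ and $N_2^{-2\delta'}$. The sum is therefore at most
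$$CL\big(x^{-2\delta/(2\delta+\sigma)}+x^{-2\delta'/(2\delta'+\sigma-1)}\big).$$
All the resulting powers appear in $\Psi_{n,M}$ except one, and that one satisfies
$$(nM)^{-\frac{2\delta}{2\delta+4\gamma+1}}\le\max\big(n^{-\frac{2\delta}{2\delta+2\gamma+1}},\,M^{-\delta/\gamma}\big)\le\Psi_{n,M}.$$
The corollary follows from (6). □

### 4.6. Proof of Theorem 2

Here $N$ is an integer larger than a suitable constant, and $\tau=N^{-\delta'-1/2}$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

#### 4.6.1. The noise densities

Let $\varphi_0(u)=\frac12(1+u^2)^{-\gamma/2}+\frac12e^{-|u|}$. This is the transform of a mixture of a symmetrized Gamma law and a Cauchy law. Its density is at least $c(1+x^2)^{-1}$.

Let $H$ be a smooth function supported in $\{N\le|u|\le10N\}$ such that
$$H(-u)=\overline{H(u)},\qquad \tfrac12\le|1+H|\le2,\qquad |H'|+|H''|\lesssim1. \tag{26}$$
Two integrations by parts bound the inverse transform of $\varphi_0H$ by $CN^{1-\gamma}(1+x^2)^{-1}$. Since $\gamma>1$, the function $\varphi_0(1+H)$ is the transform of a density in $\mathcal F$, again bounded below by $c(1+x^2)^{-1}$.

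For densities $p_1,p_2$ with such a lower bound, the chi-square bound and Plancherel's identity give
$$\mathrm{KL}(p_1,p_2)\lesssim\|p_1^*-p_2^*\|^2+\|(p_1^*-p_2^*)'\|^2. \tag{27}$$

#### 4.6.2. The signal densities

Let
$$q(x)=\frac{1-\cos x}{2\pi x^2}+\frac{1+\cos x}{2\pi(x-\pi)^2}.$$
This is a density with $q\asymp(1+x^2)^{-1}$, and $q^*$ is supported in $[-1,1]$. Let $\chi$ be a real Schwartz Meyer wavelet. Its integer translates are orthonormal, and $\chi^*$ is supported in $\{2<|u|<9\}$.

Let $\beta\ge0$ be a smooth, even, nonzero function supported in $[-1/8,1/8]$. The periodic function $\sum_{l\in\mathbb Z}\beta(u-l)$ is the Fourier transform of a real signed measure $\mu$ on $2\pi\mathbb Z$. The weights of $\mu$ decrease rapidly, and its weight at $0$ is positive. Put
$$G=(1-\tau)q+\tau\,\frac{|\mu|}{|\mu|(\mathbb R)}*q_{(N)}.$$
Then $G^*(u)=0$ for $|u|\ge N$, and
$$G-\tfrac34q\gtrsim\tau\big(|\Gamma_{(N)}|+|\chi_{(N)}|+|\mu*\chi_{(N)}|\big).$$

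For a small constant $c_2>0$ and $z\in\{-1,1\}^k$, consider
$$f_z=G+c_2\tau\Big(\Gamma_{(N)}+\eta\sum_{l=0}^{k-1}z_l\,\chi_{(N)}(\cdot-l/N)\Big),\qquad f_\pm=G\pm c_2\tau\,\mu*\chi_{(N)},$$
where $k\in\{1,N\}$ and $0\le\eta\le c_2k^{-1/p}$.

When $k=N$, the sum over $l$ multiplied by $\tau\eta$ is bounded by $CN^{-\delta}(1+x^2)^{-1}$. All perturbations of $G$ have integral zero. Hence all these functions are densities lying between $q/2$ and $2G$.

Apart from $(1-\tau)q$, each component has spectrum in $[-10N,10N]$ and $\mathbb L^p$ norm $O(N^{-\delta})$. The Besov norms are therefore bounded, and so are the moments of order $1/2$. All these densities thus belong to $\mathcal B$ for $R$ large. The corresponding densities of $Y$ are bounded below by $c(1+x^2)^{-1}$, so (27) applies to them too.

#### 4.6.3. The terms in $n$ and in $M$

Set $h_z(u)=\eta\chi^*(u/N)\sum_lz_le^{-iul/N}$. Let $\mathcal Z$ be the set of $z$ for which $|h_z|,|h_z'|,|h_z''|\le1/2$ everywhere.

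For $k=1$, $\mathcal Z$ is the whole cube if $c_2$ is small. For $k=N$, the Salem–Zygmund inequality (see Kahane, 1985) gives
$$\sup_t\Big|\sum_lz_le^{-ilt}\Big|\lesssim\sqrt{N\log N}$$
for at least three quarters of the $z$. Bernstein's inequality for trigonometric polynomials gives the same bound for the first two derivatives with respect to $u=Nt$. Since $p<2$, $\eta\sqrt{N\log N}\to0$. So $\mathcal Z$ contains at least three quarters of the cube.

In each coordinate direction, at least half of the edges of the cube then have both ends in $\mathcal Z$. Suppose that the laws of the data have bounded divergence along these edges. Assouad's argument, that is, the sum of the two-point bounds over these edges, together with the orthogonality of the translates of $\chi_{(N)}$, bounds the minimax risk below by $ck\tau^2\eta^2N$. For $\eta=c_2k^{-1/p}$, this bound has order
$$N^{-2\delta'}\quad(k=1),\qquad N^{-2\delta}\quad(k=N). \tag{28}$$

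First keep the noise transform equal to $\varphi_0$. By (27), the divergence along an edge is $O(n\tau^2\eta^2N^{1-2\gamma})$. It is bounded if $k=1$ and $N^{2\delta'+2\gamma}\asymp n$, or if $k=N$ and $N^{2\delta+2\gamma+1}\asymp n$. With (28), this gives the first term of $\Psi_{n,M}$.

Next pair $f_z$ with the noise transform $\varphi_0/(1+h_z)$, which satisfies (26) for $z\in\mathcal Z$. On the support of $\chi^*(\cdot/N)$ we have $f_z^*=c_2\tau(1+h_z)$. Thus the law of $Y$ does not depend on $z$, as in Neumann's (1997) two-point construction. The divergence along an edge is now $O(M\eta^2N^{1-2\gamma})$. It is bounded in each of the following cases:

- $k=1$, $\eta=c_2$ and $N^{2\gamma-1}\asymp M$;
- $k=N$, $\eta=c_2N^{-1/p}$ and $N^{2(\gamma+\delta-\delta')}\asymp M$;
- $k=1$, $\eta=c_2M^{-1/2}$ and $N$ constant.

These give the lower bounds $M^{-2\delta'/(2\gamma-1)}$, $M^{-\delta/(\gamma+\delta-\delta')}$ and $M^{-1}$, hence the second term of $\Psi_{n,M}$.

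#### 4.6.4. The term in $nM$

We give the noise random phases. Let $\tilde\beta$ be smooth, real and even, equal to $1$ on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. Let $\xi=(\xi_l)_{2N\le l\le9N}$ have the uniform law $\mathcal U$ on $(0,2\pi)^{7N+1}$. Set
$$\varphi_\xi(u)=\varphi_0(u)\exp\Big(i\sum_l\xi_l\big[\tilde\beta(u-l)-\tilde\beta(u+l)\big]\Big).$$
Condition (26) holds for $\varphi_\xi/\varphi_0-1$. With signal $f_\pm$, the density of $Y$ has transform
$$G^*(u)\varphi_0(u)\pm c_2\tau\varphi_0(u)\chi^*(u/N)\sum_l\big[e^{i\xi_l}\beta(u-l)+e^{-i\xi_l}\beta(u+l)\big]. \tag{29}$$

Let $\mathbb P_\pm$ be the joint law of the two samples $(\mathbf Y,\boldsymbol\varepsilon)$ after averaging over $\xi$. The marginal law of $\boldsymbol\varepsilon$ does not depend on the sign. Neither does that of $\mathbf Y$, because adding $\pi$ modulo $2\pi$ to every $\xi_l$ reverses the sign in (29). Let $\mathbb P_0$ be the product of these marginals. Then $\mathrm{KL}(\mathbb P_\pm,\mathbb P_0)$ is the mutual information $I(\mathbf Y;\boldsymbol\varepsilon)$ under $\mathbb P_\pm$.

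Fix the sign, and let $P_\xi$ be the law of $\mathbf Y$ given $\xi$. By (27) and (29),
$$\mathrm{KL}(P_\xi,P_{\xi'})\lesssim n\tau^2N^{-2\gamma}|\xi-\xi'|^2, \tag{30}$$
where $|\cdot|$ is the Euclidean norm. Comparing $\varphi_\xi$ with $\varphi_0$ in (27) also gives $I(\xi;\boldsymbol\varepsilon)\lesssim MN^{1-2\gamma}$.

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Talagrand (1996) proved that $\mathcal W_2^2(\nu,\mathcal N)\le2\,\mathrm{KL}(\nu,\mathcal N)$ for every law $\nu$, where $\mathcal N$ is the standard Gaussian law in any dimension. The law $\mathcal U$ is the image of $\mathcal N$ by a coordinatewise $\sqrt{2\pi}$-Lipschitz bijection. Hence $\mathcal W_2^2(\nu,\mathcal U)\le4\pi\,\mathrm{KL}(\nu,\mathcal U)$.

Take for $\nu$ the conditional law of $\xi$ given $\boldsymbol\varepsilon$. The two samples are independent given $\xi$, so the conditional law of $\mathbf Y$ is $\int P_\xi\,d\nu$. Joint convexity of $\mathrm{KL}$ along an optimal coupling of $\nu$ and $\mathcal U$, together with (30), gives
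$$\mathrm{KL}\Big(\int P_\xi\,d\nu,\int P_\xi\,d\mathcal U\Big)\lesssim n\tau^2N^{-2\gamma}\,\mathrm{KL}(\nu,\mathcal U).$$
Averaging over $\boldsymbol\varepsilon$, we obtain
$$I(\mathbf Y;\boldsymbol\varepsilon)\lesssim n\tau^2N^{-2\gamma}\,I(\xi;\boldsymbol\varepsilon)\lesssim nM\,N^{-2\delta'-4\gamma}.$$

Choose $N=\lceil C(nM)^{1/(2\delta'+4\gamma)}\rceil$, with $C$ so large that this information is at most $1/8$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are then at total variation distance at most $1/2$. On the other hand, $\|f_+-f_-\|^2\asymp\tau^2N=N^{-2\delta'}$. Le Cam's two-point bound, applied to the two mixtures, gives a minimax risk at least $c(nM)^{-\delta'/(\delta'+2\gamma)}$. This completes the proof of (7).

#### 4.6.5. Proof of (8)

Take $f=G+c_2\tau\Gamma_{(N)}$, for which $f^*=c_2\tau$ on $\{2N\le|u|\le9N\}$. If $\pi m\le3N$, then $\|f-f_m\|^2\gtrsim N^{-2\delta'}$. Otherwise,
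$$\frac{\Delta(m)}n+\frac{\Delta_f(m)}M\gtrsim N^{-2\delta'}\Big(\frac{N^{2\delta'+2\gamma+1}}n+\frac{N^{2\gamma}}M\Big).$$
The choice $N\asymp n^{1/(2\delta'+2\gamma+1)}\wedge M^{1/(2\gamma)}$ gives (8). □
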